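# The Price of Depth in Neural Combinatorial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual combinatorial bandits with adversarial contexts, in which the base arm reward and the monotone super arm reward are both unknown ReLU networks. We determine the minimax regret when only the path norm of the networks is bounded. For networks with nonnegative weights, this is just a Lipschitz condition. In high dimension, and with unrestricted depth and width, the minimax regret over $T$ rounds is
$$T\exp\big(-\Theta(\sqrt{\log T})\big).$$
At depth $L\ge\log^2T$, the term $\sqrt{\log T}$ becomes $\max\{\sqrt{\log T},\log T/\log L\}$. Networks of any size can therefore be learned with sublinear regret, but at no polynomial rate. The same rates hold for online regression. The lower bound needs only nonnegative weights and holds with noiseless, full feedback. For the upper bound, we view a network as a stopping game and show that $O(\log(1/\epsilon))$ nested expectations approximate its value to accuracy $\epsilon$, whatever its depth.

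## 1 Introduction

In a contextual combinatorial bandit, a recommender repeatedly shows a slate of items, called a super arm. It observes a reward for each item and a reward for the slate. Atalar and Joe-Wong (2024) proposed to learn these rewards with two neural networks, the second having nonnegative weights. Monotonicity identifies the best slate in each cluster of items, and the second network compares the clusters. No optimization oracle is needed. We ask what regret is attainable when the rewards really are such networks.

**Drawbacks of existing guarantees.** The $\widetilde O(\widetilde d\sqrt T)$ bound of Atalar and Joe-Wong hides a factor $n^{L_m}$ for a super arm network of width $n$ and depth $L_m$. Their analysis bounds the output of this network but not its estimation error, and it assumes that the clustering identifies the best cluster over time. General online bounds for $\ell_1$-bounded networks avoid the width, but they are also exponential in the depth. It was therefore unclear whether depth is an obstacle to learning or an artifact of the proofs.

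**Challenges of our approach.** An analysis that removes one layer at a time loses a factor at every layer. We show that part of this loss is real. The context can choose which layer acts nonlinearly, and each choice can expose new information. To match the resulting lower bound, we need an approximation that processes all layers at once and halves its error in a constant number of steps.

### 1.1 Related Work

**Neural bandits** are mostly analyzed through the neural tangent kernel (Zhou, Li, and Gu 2020; Hwang, Chai, and Oh 2023). Reductions to online regression allow general reward classes (Foster and Rakhlin 2020; Qin and Zhang 2026), but they need a regression guarantee as input.

For **independent samples**, norm-based bounds grow at most like $\sqrt L$ (Golowich, Rakhlin, and Shamir 2018; Gonon et al. 2024; Nakhleh and Nowak 2026). For **adversarial sequences**, the closest result is that of Rakhlin, Sridharan, and Tewari (2015), who bound the regret of $\ell_1$-bounded networks by $\sqrt{T\log d}\,(\log T)^{O(L)}$. The peeling argument of Doron-Arad, Mehalel, and Mossel (2026) uses the same sequential contraction step. Bounds of this form are vacuous before $L$ reaches $\log T$.

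Our tools come from **optimal stopping**. The martingale dual is due to Rogers (2002) and Haugh and Kogan (2004). Chen and Glasserman (2007) iterated it, with convergence in a number of steps that depends on the horizon. Chen and Goldberg (2018) gave a related expansion with error $O(1/k)$ after $k$ terms. We prove that the iterated dual has error $2^{-k}$, uniformly in the horizon. To handle signed weights we combine this with the coupled stopping problems of Bismut (1977) and the play operator (Krasnosel'skii and Pokrovskii 1989). Our sketches are a variant of approximate description length (Daniely and Granot 2019), built by multilevel sampling (Giles 2008). The lower bound is in the spirit of the examples of Hoover and Keisler (1984), in which processes differ only in when information is revealed.

### 1.2 Our Contributions

- We give a **clustered algorithm** whose regret is sublinear at every depth and width, even when the context dimension and slate size are exponential in $\sqrt T$.
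- We prove a **matching lower bound**, up to the constant in the exponent. It applies to either network, even if the other is known.
- We obtain the **same characterization for online regression**. This separates online from statistical learning of norm-bounded networks by more than any polynomial.

The results concern regret. We make no claim of computational efficiency and report no experiments.

## 2 Problem Formulation

We write $\sigma(y)=y_+=\max\{y,0\}$, $y_-=(-y)_+$ and $\operatorname{clip}(y;\alpha,\omega)=\min\{\omega,\max\{\alpha,y\}\}$. Also, $\operatorname{osc}H=\max H-\min H$, and $\oplus$ is addition modulo 2.

### 2.1 Contextual Combinatorial Bandit Setting

There are $M$ clusters and $K$ slots. In round $t$, each cluster $c$ offers $N$ arms for each slot $j$, with contexts $x_{t,c,j,i}\in[0,1]^d$. An adversary chooses the contexts and may use the past.

A **super arm** $S$ consists of a cluster and one of its arms for each slot. As in the algorithm of Atalar and Joe-Wong, a super arm lies within one cluster. We use slots in place of their unordered sets because a network need not be symmetric in its inputs.

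The agent observes a base arm reward for each chosen arm, and a super arm reward $R_t$. All rewards lie in $[0,1]$.

### 2.2 Base Arm Reward Function

A ReLU network is a finite acyclic graph whose hidden units compute $\sigma(\sum_u w_u u+b)$ and whose output is affine. Its depth is the largest number of hidden units on a path. Its **path norm** is the sum, over all paths from an input to the output, of the product of the absolute weights. Biases are unrestricted.

Let $\mathcal N_L(d)$ be the class of functions $[0,1]^d\to[0,1]$ computed with depth at most $L$ and path norm at most 1. We allow $L=\infty$, meaning any finite depth.

**Assumption 1.** An arm with context $x$ has conditional mean reward $h(x)$, for an unknown $h\in\mathcal N_L(d)$.

### 2.3 Super Arm Reward Function

Let $\mathbf h_{t,S}\in[0,1]^K$ list the mean rewards of the arms in $S$.

**Assumption 2.** (Monotonicity) The conditional mean of $R_t$ is $F(\mathbf h_{t,S_t})$, for an unknown $F\in\mathcal N_L(K)$ that is nondecreasing in every coordinate.

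This covers *every network with nonnegative weights and range in $[0,1]$ that is 1-Lipschitz for $\|\cdot\|_\infty$*. To see this, delete the units whose preactivation at $\mathbf 1$ is at most zero, since they vanish on the cube. All other units are active near $\mathbf 1$. For small $s>0$, the difference $F(\mathbf 1)-F((1-s)\mathbf 1)$ then equals $s$ times the path norm.

If $w_j$ is the total weight of the paths from input $j$, then
$$|F(y)-F(y')|\le\sum_jw_j|y_j-y'_j|,\qquad \sum_jw_j\le1.\tag{1}$$

### 2.4 Regret Formulation

The expected regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\Big(\max_SF(\mathbf h_{t,S})-F(\mathbf h_{t,S_t})\Big).$$

## 3 Proposed SketchClust Algorithm

The algorithm replaces each class of networks by a finite set of functions.

**Definition 1.** A finite set $\mathcal E$ is an **$\epsilon$-sketch** of a class $\mathcal F$ if every $f\in\mathcal F$ has a random $g\in\mathcal E$ with $\mathbb E(g(x)-f(x))^2\le\epsilon^2$ for all $x$.

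We clip the members of $\mathcal E$ to $[0,1]$. A *forecaster* predicts with their weighted average, giving $g$ the weight $\exp(-\frac12\,\text{past square loss of }g)$.

**Algorithm 1 (SketchClust).** Fix $\epsilon\le1/2$. Keep one forecaster $\hat h_j$ per slot on an $\epsilon$-sketch of $\mathcal N_L(d)$, and a forecaster $\hat F$ on an $\epsilon$-sketch of $\mathcal N_L(K)$. In each round:

1. For each cluster $c$, form the super arm $S_c$ that maximizes $\hat h_j$ in every slot $j$. Let $y_c\in[0,1]^K$ list these maxima.
2. With probability $\epsilon$, play a uniformly random super arm and update each $\hat h_j$ with the reward in slot $j$.
3. With probability $\epsilon$, instead play $S_c$ for a uniformly random $c$ and update $\hat F$ with $(y_c,R_t)$.
4. Otherwise, play the $S_c$ that maximizes $\hat F(y_c)$.

**Super arm selection without an oracle.** Selection only takes maxima over lists. The difficulty is to construct small sketches.

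## 4 Regret Analysis

We first rewrite a network as the value of a two-player stopping game. All proofs are in the Appendix.

**Definition 2.** A **barrier tree** is a finite rooted tree with all leaves at the same depth. Each internal node has a probability distribution on its children. For a function $g$ on the nodes, $Pg$ is its average over the children and $\Delta g=Pg-g$. Each node has barriers $0\le\underline Z\le\overline Z\le2$, which coincide at the leaves. The value $V$ equals the barriers at the leaves, and elsewhere
$$V=\operatorname{clip}(PV;\underline Z,\overline Z).$$
In a **network tree**, the distributions and internal barriers are constants, and each leaf holds $x_i$, $1-x_i$, $0$ or $1$.

**Lemma 1.** (From networks to trees) Let $0<\delta\le1/2$. Every $f\in\mathcal N_L(d)$ is uniformly within $2\delta$ of $c_0+V(\mathrm{root})$, for some $c_0\in[-3,2]$ and some network tree of depth $\min\{L,\lceil\delta^{-2}\rceil\}+1$.

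Evaluating this tree layer by layer nests polynomially many expectations. The next two lemmas reduce the number to a logarithm.

We begin with a single barrier. Give each node a killing probability $q\in[0,1]$, with $q=1$ at the leaves. Let $Qg=(1-q)Pg$, with $Qg=0$ at the leaves. Call $\Phi$ a *majorant* of $z$ if $\Phi\ge z$ and $\Phi\ge Q\Phi$. The smallest majorant, $\mathcal Sz$, solves $\mathcal Sz=\max\{z,Q\mathcal Sz\}$.

Run the killed chain $v=v_0,\dots,v_n$, followed by a state $v_{n+1}$ at which all functions vanish. For a majorant $\Phi$, define
$$C_s=\sum_{r<s}(\Phi-Q\Phi)(v_r),\qquad \Gamma=\min_{0\le s\le n+1}\big[C_s+(\Phi-z)(v_s)\big],\qquad \mathcal T\Phi(v)=\Phi(v)-\mathbb E_v\Gamma.$$

**Lemma 2.** (Halving the error with one barrier) $\mathcal T\Phi$ is a majorant of $z$, it is at most $\Phi$, and
$$\|\mathcal T\Phi-\mathcal Sz\|_\infty\le\tfrac12\|\Phi-\mathcal Sz\|_\infty.$$

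**Definition 3.** A **path operation** maps a list of node functions to a new node function. At a node $v$ of depth $i$, extend the path from the root to $v$ down to a leaf, at random according to $P$. Apply a function $\Psi_i$ to the values of the given node functions along this path, and take the expectation. The $\Psi_i$ depend on neither the tree nor $x$. The length of the list, $|\Psi_i(0)|$, and the Lipschitz constant of $\Psi_i$ in each argument are bounded by an absolute constant.

With two barriers, we control the drift of an approximation as well as its error. Call $W$ **$a$-accurate** if $\|W-V\|_\infty\le a$ and there is an $H$ with $\operatorname{osc}H\le a$ such that
$$|\Delta W|\le2|\Delta V|+\Delta H\quad\text{at all internal nodes}.\tag{2}$$

**Lemma 3.** (Halving the error with two barriers) For each $a\in(0,1]$ and each depth, there is a sequence of $O(1)$ path operations that maps $\underline Z,\overline Z$ and any $a$-accurate $W$ to an $(a/2)$-accurate function. The number of operations is an absolute constant.

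Path operations are cheap to sketch. Call a class **$B$-small** if its members are bounded by $B$ and, for every $\delta>0$, it has a $\delta$-sketch with $\log|\mathcal E|\le(B/\delta)^3$.

**Lemma 4.** (Operations on sketches) Let $\mathcal F_1,\dots,\mathcal F_r$ be $B$-small, with $B\ge1$.

(a) Let $\lambda\ge1$. If $\Psi$ is $\lambda$-Lipschitz in each argument and $|\Psi(0)|\le\lambda$, then $\Psi(\mathcal F_1,\dots,\mathcal F_r)$ is $2\lambda r^2B$-small.

(b) The convex hull of $\mathcal F_1$ is $17B$-small.

**Theorem 1.** (Sketch Size) There is an absolute constant $C$ such that, for $2\le L\le\infty$ and $0<\epsilon\le1/2$, the class $\mathcal N_L(d)$ has an $\epsilon$-sketch with
$$\log|\mathcal E|\le\min\{L,1/\epsilon\}^{C\log(1/\epsilon)}\log(2d).$$

For the lower bound, we hide a long string in a monotone network so that each bit can be read once the earlier bits are known.

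**Lemma 5.** (A hard monotone family) Let $\ell\ge3$ and $k\ge0$ be integers. For some $d_k\le2^{k(\ell+2)+1}$, there are networks $f_z\in\mathcal N_{k\ell}(d_k)$ with nonnegative weights, indexed by $z\in\{0,1\}^{\ell^k}$, with the following property. For every prefix $z_{<i}$ and bit $b$, there is a point $x(z_{<i},b)\in\{0,1\}^{d_k}$ such that
$$f_z\big(x(z_{<i},b)\big)=\frac{z_i\oplus b}{\ell\,4^k}\quad\text{for all $z$ with this prefix.}$$

**Theorem 2.** (Regret Bound) There are absolute constants $c,C,T_0>0$ such that the following holds under Assumptions 1 and 2. Let $T\ge T_0$, $2\le L\le\infty$ and
$$\Lambda=\max\Big\{\sqrt{\log T},\ \frac{\log T}{\log L}\Big\}.$$

(a) If $\log(2dK)\le\sqrt T$, then Algorithm 1 with $\epsilon=e^{-c\Lambda}$ satisfies
$$\mathcal R(T)\le12M\sqrt N\;Te^{-c\Lambda}.$$

(b) If $M\ge2$, $L\ge\log^2T$ and $\log\max\{d,K\}\ge e^{2\sqrt{\log T}}$, then every algorithm has
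$$\mathcal R(T)\ge Te^{-C\Lambda}$$
on some instance. The instance has nonnegative weights, noiseless rewards and contexts fixed in advance. The bound holds even if all rewards are revealed after each round.

**Corollary 1.** (Online regression) Let $T\ge T_0$, $L\ge\log^2T$ and $e^{2\sqrt{\log T}}\le\log d\le\sqrt T/2$. The minimax regret against $\mathcal N_L(d)$, with absolute loss and labels in $[0,1]$, is $Te^{-\Theta(\Lambda)}$.

**Dependence on depth and dimension.** Taking $\ell$ constant in the proof of Theorem 2(b) gives regret at least $T^{1-\log4/\log\ell}/(8\ell)$. So for every $\eta>0$, depth $O_\eta(\log T)$ and dimension $T^{O_\eta(1)}$ already force regret $\Omega_\eta(T^{1-\eta})$. Our lower bounds use dimensions larger than $T$. They do not rule out better rates with polynomial dependence on $d$ and $K$.

**Comparison with independent samples.** The hard networks have depth $T^{o(1)}$, log-dimension $T^{o(1)}$, and path norm at most 2 even when biases are counted. By Gonon et al. (2024), their generalization error on $T$ independent samples is at most $T^{-1/2+o(1)}$. Their average online error is $T^{-o(1)}$.

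## 5 Conclusion

Monotonicity and a bounded path norm suffice for sublinear regret without an optimization oracle, at any depth and width. In high dimension the best possible rate is $T\exp(-\Theta(\sqrt{\log T}))$, and requiring nonnegative weights does not change it. The constant in the exponent remains undetermined, and our two bounds on it are far apart.

## References

- Atalar, B.; and Joe-Wong, C. 2024. Neural Combinatorial Clustered Bandits for Recommendation Systems. arXiv:2410.14586.
- Bismut, J.-M. 1977. Sur un problème de Dynkin. *Z. Wahrsch. Verw. Gebiete*.
- Cesa-Bianchi, N.; and Lugosi, G. 2006. *Prediction, Learning, and Games*. Cambridge University Press.
- Chen, N.; and Glasserman, P. 2007. Additive and Multiplicative Duals for American Option Pricing. *Finance and Stochastics*.
- Chen, Y.; and Goldberg, D. A. 2018. Beating the Curse of Dimensionality in Options Pricing and Optimal Stopping. arXiv:1807.02227.
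- Daniely, A.; and Granot, E. 2019. Generalization Bounds for Neural Networks via Approximate Description Length. *NeurIPS*.
- Doron-Arad, I.; Mehalel, I.; and Mossel, E. 2026. Online Realizable Regression and Applications for ReLU Networks. arXiv:2602.19172.
- Foster, D.; and Rakhlin, A. 2020. Beyond UCB: Optimal and Efficient Contextual Bandits with Regression Oracles. *ICML*.
- Giles, M. 2008. Multilevel Monte Carlo Path Simulation. *Operations Research*.
- Golowich, N.; Rakhlin, A.; and Shamir, O. 2018. Size-Independent Sample Complexity of Neural Networks. *COLT*.
- Gonon, A.; Brisebarre, N.; Riccietti, E.; and Gribonval, R. 2024. A Path-Norm Toolkit for Modern Networks. *ICLR*.
- Haugh, M.; and Kogan, L. 2004. Pricing American Options: A Duality Approach. *Operations Research*.
- Hoover, D.; and Keisler, H. J. 1984. Adapted Probability Distributions. *Trans. Amer. Math. Soc.*
- Hwang, T.; Chai, K.; and Oh, M. 2023. Combinatorial Neural Bandits. *ICML*.
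- Krasnosel'skii, M.; and Pokrovskii, A. 1989. *Systems with Hysteresis*. Springer.
- Nakhleh, J.; and Nowak, R. 2026. Deep Neural Variation Spaces. arXiv:2607.05546.
- Qin, H.; and Zhang, C. 2026. Optimal and Efficient Contextual Combinatorial Semi-bandits with General Function Approximation. arXiv:2607.13686.
- Rakhlin, A.; Sridharan, K.; and Tewari, A. 2015. Online Learning via Sequential Complexities. *JMLR*.
- Rogers, L. C. G. 2002. Monte Carlo Valuation of American Options. *Mathematical Finance*.
- Zhou, D.; Li, L.; and Gu, Q. 2020. Neural Contextual Bandits with UCB-based Exploration. *ICML*.

## Appendix: Proofs

### Proof of Lemma 1

*Normal form.* Unfold the network into a tree and absorb constant units into the biases. Divide each unit by the path norm of its subtree. The absolute incoming weights of each unit then form a distribution $P$. At the output, assign any missing weight to a leaf holding 0.

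We claim that, up to an additive constant, each node computes a function $N_v$ with values in an interval $[0,\rho_v]$. At the leaves take $\rho=1$. For an internal node, let $y_v\in[0,P\rho(v)]$ be the average over its children of $N_u$ for a positive edge, and of $\rho_u-N_u$ for a negative edge. The unit computes $\sigma(y_v-c_v)$ for some $c_v$. Clipping $c_v$ to $[0,P\rho(v)]$ changes the unit only by a constant. We may therefore take
$$N_v=\sigma(y_v-c_v),\qquad\rho_v=P\rho(v)-c_v,$$
with $c_v=0$ at the root. By telescoping, the expected sum of the $c$'s on a random path down from $v$ is $1-\rho_v\le1$.

*Reducing the depth.* Skip this step if $L\le\lceil\delta^{-2}\rceil$. At each node with $c=c_v<\delta$, put $p=c/\delta$ and replace $\phi(y)=y-\min\{y,c\}$ by
$$\tilde\phi(y)=(1-p)y+p\,\sigma(y-\delta)=y-p\min\{y,\delta\}.$$
The function $\tilde\phi$ is nondecreasing. For $y\ge0$ it satisfies $\tilde\phi(y+\delta)\le\phi(y)+\delta$ and $\tilde\phi(y-\delta)\ge\phi(y)-\delta$. By induction, every node changes by at most $\delta$.

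Split each modified node into a linear copy of weight $1-p$ and a ReLU copy of weight $p$. A random path now meets at most $1/\delta$ ReLUs in expectation. Replace every ReLU that has $\lceil\delta^{-2}\rceil$ ReLU ancestors by its value at $x=0$. Each such node changes by at most 1, and by Markov's inequality a random path meets one with probability at most $\delta$. So the output changes by at most $\delta$.

Merging the linear nodes gives a network of depth at most $\lceil\delta^{-2}\rceil$ and path norm at most 1, within $2\delta$ of $f$. Put it in normal form again.

*Removing signs and biases.* Call a node positive or negative according to the product of the edge signs above it. Let $N^*=N$ at positive nodes and $N^*=\rho-N$ at negative nodes. At internal nodes of the two kinds, respectively,
$$N^*=\max\{PN^*-c,0\},\qquad N^*=\min\{PN^*,\rho\}.$$
Let $\bar c_v\in[0,1]$ be the expected sum of $c$ over the positive nodes of a random path from $v$, including $v$. Then $V=N^*+\bar c$ lies in $[0,2]$ and satisfies, respectively,
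$$V=\operatorname{clip}(PV;\bar c,2),\qquad V=\operatorname{clip}(PV;0,\rho+\bar c).$$
Pad short branches with single-child nodes having barriers 0 and 2. The approximating function has range in $[-1,2]$, so $c_0\in[-3,2]$. ∎

### Proof of Lemma 2

Let $\gamma(v)=\mathbb E_v\Gamma\ge0$. The term $s=0$ in the minimum gives $\gamma\le\Phi-z$. The terms $s\ge1$ give $\gamma\le\Phi-Q\Phi+Q\gamma$. Hence $\mathcal T\Phi=\Phi-\gamma$ is a majorant and is at most $\Phi$.

Let $e=\Phi-\mathcal Sz\ge0$ and $\alpha=\max e$, and assume $\alpha>0$. Since $\mathcal Sz$ is a majorant,
$$e\le\Phi-z,\qquad e\le\Phi-Q\Phi+Qe.$$
The second inequality says that $C_s+e(v_s)$ is a submartingale.

Fix $y\ge0$. Let $\tau$ be the first $s$ at which either

1. $C_s+(\Phi-z)(v_s)\le y$, or
2. $s\le n$ and $C_{s+1}>y$.

This is a stopping time because $C_{s+1}$ is known at $v_s$. We have $\tau\le n+1$ and $C_\tau\le y$.

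If condition 1 holds at $\tau$, then $C_\tau+e(v_\tau)\le y$. Otherwise $C_\tau+e(v_\tau)\le y+\alpha$. In that case condition 1 fails up to time $\tau$ and $C_s>y$ afterwards, so $\Gamma>y$. Optional stopping gives
$$e(v)\le y+\alpha\Pr\nolimits_v(\Gamma>y).$$
Integrating over $y\in[0,e(v)]$ yields $\gamma(v)\ge e(v)^2/(2\alpha)$. Therefore
$$0\le\mathcal T\Phi-\mathcal Sz\le e-\frac{e^2}{2\alpha}\le\frac\alpha2.\qquad∎$$

### Proof of Lemma 3

Write $\beta=\Delta V$. By the definition of $V$,
$$\beta>0\Rightarrow V=\overline Z,\qquad\beta<0\Rightarrow V=\underline Z.\tag{3}$$
Set $\kappa=a/20$, $G=2500a$, $\mu=\kappa/G$ and $\zeta=a/100$.

**Step 1: move $W$ between slightly widened barriers.** Going down the tree, and starting from 0 above the root, define
$$m_v=\operatorname{clip}\big(m_{\mathrm{parent}(v)};\ \underline Z_v-W_v-\kappa,\ \overline Z_v-W_v+\kappa\big),\qquad X=W+m.$$
Let $e=V-W$. The clipping interval contains $[e_v-\kappa,e_v+\kappa]$. Whenever $m$ moves, it therefore moves toward $e$ and stops at distance at least $\kappa$ from it. Hence
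$$|m|\le a,\qquad|X-V|\le2a,\qquad\underline Z-\kappa\le X\le\overline Z+\kappa.$$

Put $\Pi=2me-m^2\in[-3a^2,a^2]$. For a child $w$ of $v$,
$$2\kappa|m_w-m_v|\le(m_v-e_w)^2-(m_w-e_w)^2=\Pi_w-\Pi_v-2m_v(e_w-e_v).$$
Averaging over $w$ gives $2\kappa|\Delta m|\le\Delta\Pi+2a|\Delta e|$. By (2), $|\Delta e|\le3|\beta|+\Delta H$. Thus $b=\Delta X$ satisfies
$$|b|\le62|\beta|+\Delta H_1,\qquad H_1=21H+\frac{\Pi}{2\kappa},\qquad\operatorname{osc}H_1\le61a.\tag{4}$$

**Step 2: define a damped game.** At internal nodes take $q=|b|/(|b|+G)$, so that $(1-q)|b|=qG$. Let $u^\pm$ vanish at the leaves and solve
$$u^\pm=Qu^\pm+(1-q)b_\pm.$$
By induction, $u^\pm\ge0$ and $u^++u^-\le G$. The function $U=X+u^+-u^-$ satisfies $U=QU+qX$.

Consider the system
$$Y=\mathcal S\big((1-\mu)Y'+\underline Z-\kappa-U\big),\qquad Y'=\mathcal S\big((1-\mu)Y+U-\overline Z-\kappa\big).\tag{5}$$
The map $\mathcal S$ takes nonnegative values and is nonexpansive in $\|\cdot\|_\infty$. So (5) is the fixed point equation of a $(1-\mu)$-contraction.

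This contraction preserves the set $\{0\le Y\le u^-,\ 0\le Y'\le u^+\}$. Indeed, $\underline Z-\kappa-U\le X-U=u^--u^+$, so on this set $u^-$ is a majorant of the first argument of $\mathcal S$. The second equation is symmetric. The solution therefore satisfies $0\le Y,Y'\le G$.

Define
$$\widetilde V=U+Y-Y',\qquad D=\widetilde V-V,\qquad A=Y-QY\ge0,\qquad A'=Y'-QY'\ge0.$$
By (5), $\widetilde V\ge\underline Z-\kappa-\mu Y'$, with equality where $A>0$. The symmetric statement holds for $\overline Z$. Hence
$$\underline Z-2\kappa\le\widetilde V\le\overline Z+2\kappa,\qquad A>0\Rightarrow D<0,\qquad A'>0\Rightarrow D>0.\tag{6}$$
At internal nodes $\widetilde V=Q\widetilde V+qX+A-A'$, and so
$$D=(1-q)(PD+\beta)+q(X-V)+A-A'.\tag{7}$$

**Step 3: bound the error.** Let $J=(\max H_1-H_1)/1250$, which lies in $[0,0.05a]$. We show $D\le2\kappa+J$ by induction from the leaves.

At a leaf, or where $A>0$, or where $\beta>0$, this follows from (3) and (6). At any other node $A=0$ and $\beta\le0$. Since $2aq=(1-q)|b|/1250$, equations (7) and (4) give
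$$D\le(1-q)\Big(PD-|\beta|+\frac{|b|}{1250}\Big)\le(1-q)\Big(2\kappa+PJ+\frac{\Delta H_1}{1250}\Big)=(1-q)(2\kappa+J).$$
The same argument applies to $-D$. Thus $|D|\le0.15a$.

**Step 4: bound the drift.** Rearranging (7),
$$\Delta D=q\big(PD-(X-V)\big)-(1-q)\beta-A+A'.\tag{8}$$
By convexity, $\Delta|D|\ge\operatorname{sgn}(D)\Delta D$. By (6), $\operatorname{sgn}(D)(A'-A)=A+A'$. Therefore
$$A+A'\le\Delta|D|+(1-q)|\beta|+2.2aq.\tag{9}$$

**Step 5: approximate the damped game.** For $z\le4G$, define $\hat{\mathcal S}z$ by starting from the constant majorant $4G$ of $z_+$ and applying $\mathcal T$ a total of $\lceil\log_2(8G/(\mu\zeta))\rceil$ times. Since $\mathcal Sz=\mathcal S(z_+)$, Lemma 2 shows that $\hat{\mathcal S}z$ is a majorant within $\mu\zeta/2$ of $\mathcal Sz$.

Iterate (5) from $(0,0)$ with $\hat{\mathcal S}$ in place of $\mathcal S$. After $i$ iterations the error is at most $(1-\mu)^iG+\zeta/2$. In particular, the iterates stay below $3G$, so the arguments of $\hat{\mathcal S}$ stay below $4G$.

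Both $\mu$ and $G/\zeta$ are absolute constants. A constant number of iterations therefore gives $\hat Y,\hat Y'$ within $\zeta$ of $Y,Y'$, with
$$\hat A=\hat Y-Q\hat Y\ge0,\qquad\hat A'=\hat Y'-Q\hat Y'\ge0.$$
We output $W'=U+\hat Y-\hat Y'$. It satisfies $|W'-V|\le0.17a$.

Identity (8) also holds with $W'-V,\hat A,\hat A'$ in place of $D,A,A'$. Adding $\beta$ to both sides gives
$$|\Delta W'|\le q|\beta|+2.2aq+\hat A+\hat A'.$$
Let $E=\hat Y-Y+\hat Y'-Y'$, so that $|E|\le2\zeta$. Then $\hat A+\hat A'=A+A'-\Delta E+qPE$. Using (9), then $aq\le|b|/2500$ and (4), we obtain
$$|\Delta W'|\le|\beta|+5aq+\Delta(|D|-E)\le2|\beta|+\Delta\Big(|D|-E+\frac{H_1}{500}\Big).$$
The last function in parentheses has oscillation at most $(0.15+0.04+0.122)a<a/2$. So $W'$ is $(a/2)$-accurate.

**Step 6: check that these are path operations.** This is immediate for $P$ and for the pointwise linear maps and positive parts used above. The value $m_v$ is 1-Lipschitz in each value of $W,\underline Z,\overline Z$ on the path to $v$.

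The probability $q$ is $(1/G)$-Lipschitz in $b$. Apart from the definition of $u^\pm$, the construction applies $Q$ only to functions $\Phi\in[0,4G]$. For these, $Q\Phi=(1-q)\operatorname{clip}(P\Phi;0,4G)$ is 4-Lipschitz in each of $b$ and $P\Phi$.

Let $v=v_0,v_1,\dots$ be a random path under $P$, without killing. Then
$$u^\pm(v)=\mathbb E\sum_s\frac{G\,b_\pm(v_s)}{|b(v_s)|+G}\prod_{r<s}(1-q(v_r)),$$
where the sum is over internal nodes. The same sum started at any later node is at most $G$, so the integrand is 2-Lipschitz in each $b(v_s)$. Finally,
$$\mathbb E_v\Gamma=\mathbb E\sum_n\operatorname{clip}(\Gamma_n;0,4G)\;q(v_n)\prod_{r<n}(1-q(v_r)),$$
where $\Gamma_n$ is the value of $\Gamma$ if killing occurs at $v_n$. The clipping has no effect, because $0\le\Gamma_n\le\Phi(v)$. The integrand is affine in each $q(v_r)$ and takes values in $[0,4G]$, so it is 4-Lipschitz in each $b(v_r)$. It is 1-Lipschitz in each value of $\Phi$, $Q\Phi$ and $z_+$.

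All constant terms are bounded by $4G\le10^4$. ∎

### Proof of Lemma 4

(a) Apply $\Psi$ to $\delta/(\lambda r)$-sketches of the $r$ classes. By Minkowski's inequality this gives a $\delta$-sketch, and its log-size is at most $r(\lambda rB/\delta)^3$. The functions are bounded by $\lambda+\lambda rB$.

(b) For $\delta\ge B$, use $\{0\}$. Otherwise let $\delta_j=2^{-j}B$, and let $J$ be the smallest index with $\delta_J\le\delta/2$. Take $\delta_j$-sketches $\mathcal E_j$ with $\log|\mathcal E_j|\le8^j$ and $\mathcal E_0=\{0\}$.

Write a member of the convex hull as $\mathbb Ef$. For each $j=1,\dots,J$, draw $f$, then draw its approximations $g_j\in\mathcal E_j$ and $g_{j-1}\in\mathcal E_{j-1}$. Average $9\cdot6^{J-j}$ independent copies of $g_j-g_{j-1}$, and add these averages over $j$, using independent draws throughout.

The expectations telescope, so the bias at each point is at most $\delta_J$. Since $\mathbb E(g_j-g_{j-1})^2\le9\delta_j^2$, the variance is at most $\delta_J^2\sum_{i\ge0}(4/6)^i=3\delta_J^2$. The mean square error is thus at most $4\delta_J^2\le\delta^2$.

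Since $2^J<4B/\delta$, the logarithm of the number of possible outcomes is at most
$$\sum_{j\le J}18\cdot6^{J-j}8^j\le72\cdot8^J\le(17B/\delta)^3.\qquad∎$$

### Proof of Theorem 1

Apply Lemma 1 with $\delta=\epsilon/8$, and let $L'$ be the depth of the resulting tree. The constant function $W=1$ is 1-accurate. By Lemma 3, a fixed sequence of $O(\log(1/\epsilon))$ path operations approximates $V$ within $\epsilon/4$, for every network tree of depth $L'$ and every $x$.

For each intermediate node function $g$ and each depth $i$, consider the class of all maps $x\mapsto g(v;x)$, over all such trees and all nodes $v$ at depth $i$. The barriers are constants in $[0,2]$ or one of $2d+2$ leaf functions. Their classes are therefore $O(\log^{1/3}(2d))$-small.

The law of the random path does not depend on $x$. So the output of a path operation lies in the convex hull of a Lipschitz function of $O(L')$ earlier classes. By Lemma 4, each operation multiplies the smallness parameter by $O(L'^2)$. The final class is $B$-small with
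$$B\le\min\{L,1/\epsilon\}^{O(\log(1/\epsilon))}\log^{1/3}(2d).$$
Take an $(\epsilon/4)$-sketch of this class and round $c_0$ to within $\epsilon/4$. The four errors add up to at most $\epsilon$, and the log-size is at most $(4B/\epsilon)^3+O(\log(1/\epsilon))$. ∎

### Proof of Lemma 5

Let $g_k=4^{-k}/\ell$. For $k=0$, use two inputs $x_0,x_1$ and let $f_z(x)=g_0x_z$. The query is $(x_0,x_1)=(b,1-b)$.

*Construction for $k+1$.* Split $z$ into consecutive blocks $z^1,\dots,z^{\ell^k}\in\{0,1\}^\ell$. For each $\gamma\in\{0,1\}^{\ell+1}$, define a string $z(\gamma)$ of length $\ell^k$ by
$$z(\gamma)_i=\gamma_{\ell+1}\oplus\bigoplus_{r\le\ell}z^i_r\gamma_r.$$
Let $y_0(\gamma)$ be the network $f_{z(\gamma)}$ of stage $k$, on its own copy of the inputs. Add control inputs $u_1,\dots,u_\ell$. For $s=1,\dots,\ell$, set
$$y_s(\gamma_{>s})=\sigma\Big(\tfrac12y_{s-1}(0,\gamma_{>s})+\tfrac12y_{s-1}(1,\gamma_{>s})+\tfrac{g_k}2(u_s-1)\Big).$$
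The output is $f_z=\frac12(y_\ell(0)+y_\ell(1))$.

All weights are nonnegative. The depth grows by $\ell$, and $d_{k+1}=2^{\ell+1}d_k+\ell\le2^{\ell+2}d_k$. The path norm grows by $\ell g_k/2$, so it never exceeds $1/\ell+2/3\le1$. Since $f_z(0)=0$, the range lies in $[0,1]$.

*Reading bit $s$ of block $i$.* The earlier blocks determine $z(\gamma)_{<i}$ for every $\gamma$. Give copy $\gamma$ the input $x(z(\gamma)_{<i},b^\gamma)$, where
$$b^\gamma=(1\oplus b)\gamma_s\oplus\bigoplus_{r<s}z^i_r\gamma_r.$$
Set $u_s=0$ and all other controls to 1. This query uses only $b$ and the earlier bits. By induction,
$$y_0(\gamma)=g_k\big[(1\oplus b\oplus z^i_s)\gamma_s\oplus\chi\big],\qquad\chi=\gamma_{\ell+1}\oplus\bigoplus_{s<r\le\ell}z^i_r\gamma_r.$$
This does not depend on $\gamma_{<s}$, and every layer other than $s$ simply averages.

- If $z^i_s\oplus b=0$, the average entering layer $s$ is $g_k/2$. Then $y_s=0$, and the output is 0.
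- If $z^i_s\oplus b=1$, that average is $g_k\chi$, so $y_s=g_k\chi/2$. The bit $\chi$ equals 1 for exactly half of the indices, so the output is $g_k/4=g_{k+1}$. ∎

### Proof of Theorem 2

**(a)** Let $s$ bound the log-sizes of both sketches. For $c\le1$ we have $c\Lambda\min\{\log L,c\Lambda\}\le c\log T$, and also $\Lambda\le2\log T$. Theorem 1 therefore gives $s\le\epsilon^3T$ once $c$ is small enough.

Suppose a forecaster is updated on inputs $\xi_t$, with labels of conditional mean $\nu_t$. Lemma 6 below gives, for each fixed $g\in\mathcal E$,
$$\mathbb E\sum(\hat g_t(\xi_t)-\nu_t)^2\le\mathbb E\sum(g(\xi_t)-\nu_t)^2+2s,\tag{10}$$
where the sums run over its updates. We average (10) over the random $g$ of Definition 1, drawn independently of the game.

Let $\eta_{t,j}=\max_{c,i}|\hat h_j-h|(x_{t,c,j,i})$ and $\eta_t=\sum_jw_j\eta_{t,j}$. In each round, each arm is used for an update with probability $\epsilon/(MN)$. So (10) gives
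$$\frac{\epsilon}{MN}\,\mathbb E\sum_t\eta_{t,j}^2\le\epsilon^3T+2s\le3\epsilon^3T.$$
By the Cauchy–Schwarz inequality, $\mathbb E\sum_t\eta_t^2\le3MN\epsilon^2T$.

Let $\nu_{t,c}=F(\mathbf h_{t,S_c})$ and $\theta_t=\max_c|\hat F(y_c)-\nu_{t,c}|$. By (1), $|F(y_c)-\nu_{t,c}|\le\eta_t$. So (10) gives
$$\frac\epsilon M\,\mathbb E\sum_t\theta_t^2\le2\epsilon^3T+2\epsilon\,\mathbb E\sum_t\eta_t^2+2s\le10MN\epsilon^3T.$$

In slot $j$ of cluster $c$, no arm has mean more than $2\eta_{t,j}$ above that of the arm in $S_c$. By monotonicity and (1), every super arm in cluster $c$ has mean at most $\nu_{t,c}+2\eta_t$. Step 4 of the algorithm therefore has regret at most $2\eta_t+2\theta_t$. Summing over rounds,
$$\mathcal R(T)\le\big(2+2\sqrt{3MN}+2M\sqrt{10N}\big)\epsilon T\le12M\sqrt N\,\epsilon T.$$

**(b)** Take $\ell=\lfloor\min\{\sqrt L,e^{\sqrt{\log T}}\}\rfloor$ and $k=\lceil\log T/\log\ell\rceil$. For large $T$,
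$$\ell^k\ge T,\qquad k\ell\le L,\qquad\log d_k\le e^{2\sqrt{\log T}},\qquad g_k=\frac{4^{-k}}\ell\ge2e^{-C\Lambda}.$$
Draw $z$ uniformly at random. In round $t$, offer the two points $x(z_{<t},0)$ and $x(z_{<t},1)$ of Lemma 5, one in each of two clusters, as follows.

- If $K\ge d_k$, let $F=f_z$ and let $h$ be the first coordinate of the context. The coordinates of the point are the arm means in the slots.
- If $d\ge d_k$, let $h=f_z$ and let $F$ be its first argument. The point is the context of every arm in the cluster.

Set unused coordinates to zero, and let any additional arms and clusters be duplicates.

The two options have rewards $g_kz_t$ and $g_k(1-z_t)$. Even with full feedback, all contexts and rewards seen before the decision in round $t$ are functions of $z_{<t}$. The expected regret in each round is therefore $g_k/2$. Some fixed $z$ gives $\mathcal R(T)\ge Tg_k/2\ge Te^{-C\Lambda}$. ∎

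### Proof of Corollary 1

Use $\epsilon$ and $s\le\epsil^3T$ as in the proof of Theorem 2(a). For any sequence and any $f\in\mathcal N_L(d)$, Definition 1 provides a member of the sketch whose total loss is within $\epsilon T$ of that of $f$. By Lemma 6, the regret is at most $\epsilon T+\sqrt{Ts/2}\le2\epsilon T$.

For the lower bound, present $x(z_{<t},0)$ with label $g_kz_t$, for a uniformly random $z$. The network $f_z$ has zero loss, while the learner loses at least $g_k/2$ per round in expectation. ∎

### Theoretical Results from Other Works

**Lemma 6.** (Cesa-Bianchi and Lugosi 2006, Chapters 2 and 3) Let $\mathcal E$ be a finite set of experts, with predictions and labels in $[0,1]$. For the square loss, the exponentially weighted average with learning rate $1/2$ has regret at most $2\log|\mathcal E|$. For the absolute loss over $T$ rounds, a suitable learning rate gives regret at most $\sqrt{(T/2)\log|\mathcal E|}$.
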